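\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Gr}{Gr}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\L{\mathcal{L}}
\def\S{\mathcal{S}}
\def\W{\mathcal{W}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Z{\mathcal{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\bb{\boldsymbol{b}}
\def\vv{\boldsymbol{v}}
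\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}

\title{Filtrated Algebraic Subspace Clustering\\ without General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic subspace clustering recovers a union of $n$ subspaces of $\R^D$ from the polynomials that vanish on a finite sample. The correctness theorem of Tsakiris and Vidal assumes that the subspaces are transversal, that a bound $m\ge n$ is known, and that every form of degree $m$ vanishing on the data vanishes on the whole union. The last assumption fails, at every sample size, when the data obey an additional nonlinear relation of low degree. In this paper we show that it is enough for the zero set of these forms to contain, for each subspace, an irreducible variety that spans the subspace and passes through a data point lying in no other subspace. The arrangement is arbitrary. Our algorithm grows each subspace from the inside by an ascending filtration, in a number of arithmetic operations polynomial in $m$, $D$ and the number of points. For random data, it is enough that the distributions give probability zero to proper subspaces. No bound on $n$ is then needed, and one more point per subspace than in the earlier theorem suffices. For almost every arrangement of subspaces of codimension at least $c$, and all such distributions, $n^{O((D/c)\log D)}$ points suffice. The method also clusters samples from a union of irreducible algebraic varieties.
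\end{abstract}

\noindent\textbf{Key words.} Algebraic subspace clustering, generalized principal component analysis, subspace arrangements, filtrations, distribution-free learning

\section{Introduction}
In subspace clustering one receives unlabeled points from a union of linear subspaces $\S_1,\dots,\S_n$ of $\R^D$ and has to find the subspaces. This paper deals with exact data. It asks how little needs to be assumed about the placement of the points inside the subspaces.

\subsection{Existing work}
Arbitrary data are out of reach: already fitting two linear regressions exactly is NP-hard \cite{YCS}. Random points that are in linear general position within each subspace can be clustered by searching for small linearly dependent subsets \cite{WWS,YFJYH}, but the search is exponential in the subspace dimensions. Convex relaxations \cite{EV} are efficient, and their guarantees require separated subspaces and well spread points. For Gaussian data there are moment methods with a very good dependence on $n$, for hyperplanes \cite{DK} and for regressions \cite{DK,MLR}.

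Algebraic subspace clustering (ASC) \cite{VMS,MYDF} allows any dimensions and any angles, and takes polynomial time for fixed $n$. It reads normal vectors off the gradients of polynomials that vanish on the data. Tsakiris and Vidal \cite{TV} organized this computation as a descending filtration, called FASC, and proved it correct for data in \emph{general position} in a transversal arrangement (Theorem \ref{thm:TV} below).

Later work has lowered the degree of the polynomials for special arrangements. Chandra et al.\ \cite{CGKMS} work with tensor powers of the data; see also the smoothed analysis in \cite{BEGSSV}. Their guarantee assumes that suitable symmetric powers of the subspaces are linearly independent, which excludes intersecting subspaces. For $n$ generic subspaces of codimension $c$, Hong, Huang and Tsakiris \cite{HHT}, improving on Conca and Tsakiris \cite{CT}, bound the Castelnuovo--Mumford regularity, and with it the degree needed by ASC, by
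\begin{equation}\label{eq:HHT}
\binom{D+c-4}{c-1}\bigl(c\,n^{1/c}+1\bigr).
\end{equation}
The data must still be in general position in that degree.

\subsection{Motivation}
General position in the sense of ASC is much stronger than linear general position. It forbids every polynomial relation of the working degree among the data, other than those that hold on the subspaces. But data often have fewer degrees of freedom than the subspaces they span. Vectors of polynomial features satisfy quadratic relations. So do the Kronecker products that represent point correspondences in two-view geometry. Known relations can be built into the method. We are interested in relations that are unknown and may differ from one cluster to the next.

\subsection{Paper contributions}
We make three contributions.

The first is a stronger form of the theorem of \cite{TV}. We replace general position by a weaker condition, \emph{spanning position} (Definition \ref{dfn:span}). It asks only that the common zeros of the degree-$m$ forms vanishing on the data contain, for each $i$, an irreducible variety that spans $\S_i$ and passes through a data point lying in no other subspace. A curve will do. Theorem \ref{thm:main} recovers \emph{any} arrangement of at most $m$ subspaces from $N$ points in spanning position, with a number of operations polynomial in $N$, $D$ and $m$.

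The second is a distribution-free guarantee. Suppose that the points on $\S_i$ are drawn from any distribution that gives probability zero to each proper subspace of $\S_i$. Then $\binom{m+d_i-1}{m}$ points per subspace, where $d_i=\dim\S_i$, are almost surely in spanning position, even if an adversary adds further points of the arrangement (Theorem \ref{thm:random}). Without the adversary, no bound $m$ has to be supplied, and it suffices to have one more point on each subspace than some data set to which the theorem of \cite{TV} applies (Theorem \ref{thm:free} and Corollary \ref{cor:counts}). To our knowledge, no algorithm polynomial in $D$ was known under this hypothesis, even for three hyperplanes. The same result clusters unions of irreducible varieties (Corollary \ref{cor:varieties}).

The third is a lower degree for generic arrangements, intersecting or not. For almost every arrangement of subspaces of codimension at least $c$, and all distributions as above, the degree \eqref{eq:HHT} can be replaced by $\lceil Dn^{1/c}\rceil$, and by $O((D/c)\log n)$ when $n\le e^{c/2}$ (Theorem \ref{thm:generic}). The number of points and of operations is then quasi-polynomial when $c$ is proportional to $D$. Here we bound the degree of set-theoretic equations, which is what clustering needs. We do not bound the regularity.

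Several ingredients have precedents. Gradients of vanishing polynomials come from \cite{VMS}, and filtrations at a fixed reference point from \cite{TV}. Linear dependencies among tensor powers detect inliers in \cite{BCPV}, building on \cite{HM}. Lowering the degree of a system by dividing by linear forms appears in \cite{Kiraly}. In coding theory, the zero set of the quadrics through a point set is called its quadratic hull \cite{Ran}. Its tangent spaces are used in \cite{Lem}, and filtrations of codes on curves are computed from componentwise products in \cite{CMP}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. A \emph{form} is a homogeneous polynomial, with real coefficients unless stated otherwise. The forms of degree $k$ in $D$ variables make up a space $\R[x]_k$ of dimension $M_k(D)=\binom{k+D-1}{k}$, and $\nu_k(\y)$ is the vector of all monomials of degree $k$ at $\y$. For $\E\subset\R^D$, let $\I_{\E,k}$ be the space of forms of degree $k$ vanishing on $\E$, and put
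\[
h_k(\E)=\dim\Span\nu_k(\E),\qquad
\Z_k(\E)=\{\z\in\C^D:\ p(\z)=0\ \text{ for all }p\in\I_{\E,k}\}.
\]
We call $\Z_k(\E)$ the \emph{hull} of $\E$ in degree $k$. It grows with $\E$, and it contains a real point $\y$ exactly when $\nu_k(\y)\in\Span\nu_k(\E)$. The function $h_k$ is monotone and subadditive, and $h_k(\S)=M_k(\dim\S)$ for a subspace $\S$. The complexification of $\S$ is $\S_\C$. For $\Y\subset\C^D$, $\Span(\Y)$ is the smallest \emph{real} subspace $\S$ with $\Y\subset\S_\C$. For a space $\I$ of forms, $\nabla\I|_{\x}=\{\nabla p|_{\x}:p\in\I\}$.

An \emph{arrangement} is a union $\A=\S_1\cup\dots\cup\S_n$ of nonzero subspaces, none of which contains another. We put $d_i=\dim\S_i$ and $\A_T=\bigcup_{i\in T}\S_i$. A nonzero point of $\A$ is \emph{nonsingular} if it lies in exactly one $\S_i$. The data $\X=(\x_1,\dots,\x_N)$ are nonzero points of $\A$. An \emph{operation} is an exact arithmetic operation or zero test on real numbers.

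\subsection{Paper organization}
Section \ref{sec:review} recalls the theorem of \cite{TV} and introduces a running example to which it does not apply. Section \ref{sec:overview} explains our algorithm on that example. Section \ref{sec:theory} proves the deterministic theorem, and section \ref{sec:random} treats random data. The standard facts from algebraic geometry that we use are stated in Appendix \ref{app}.

\section{Review of Filtrated Algebraic Subspace Clustering}\label{sec:review}

\subsection{Data in general position}
An arrangement is \emph{transversal} if, for each nonempty $T\subset[n]$, the codimension of $\bigcap_{i\in T}\S_i$ equals $\min\{D,\sum_{i\in T}(D-d_i)\}$. The data are in \emph{general position} in $\A$ in degree $m\ge n$ if the real zero set of $\I_{\X,m}$ is $\A$.

\begin{theorem}[Tsakiris and Vidal \cite{TV}]\label{thm:TV}
If $\A$ is transversal and $\X$ is in general position in $\A$ in degree $m\ge n$, then FASC, given $\X$ and $m$, returns $\S_1,\dots,\S_n$.
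\end{theorem}

FASC starts from $\R^D$ and repeatedly cuts by the hyperplane normal to the gradient of a vanishing form at a reference point. It stops when all of $\I_{\X,m}$ vanishes on the current subspace.

\subsection{The challenge}
A form that vanishes on the data but not on $\A$ spoils both the cuts and the stopping rule.

\begin{eg}\label{eg:conics}
In $\R^4$ let $\S_1=\{x_4=0\}$ and $\S_2=\{x_3=0\}$. Let $\X$ consist of the points $(1,t^2,t,0)$ and $(1,t^2,0,t)$ for $t=1,\dots,5$. Each cluster lies on a conic, and any three of its points span its hyperplane. Since five points determine the conic, one finds
\[
\I_{\X,2}=\Span(q,\ x_3x_4),\qquad q=x_1x_2-x_3^2-x_4^2 .
\]
The form $q$ vanishes on neither hyperplane, so the first filtration of FASC cannot stop at either of them. More points on the two conics do not help.
\end{eg}

In general the useful forms make up an unknown subspace of $\I_{\X,m}$, possibly of dimension one, while $\I_{\X,m}$ may be almost all of $\R[x]_m$. We need a method that does not have to identify them in advance.

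\section{Ascending Algebraic Subspace Clustering - Overview}\label{sec:overview}
Spurious forms add gradients, so they can only make the orthogonal complement of all gradients smaller. At a nonsingular point $\x\in\S_i$, this complement is therefore \emph{contained} in $\S_i$, whatever the data. We may safely add it to the data, which eliminates some spurious forms, and repeat:
\begin{equation}\label{eq:asc}
\L_0=\Span(\x),\qquad \L_{s+1}=\bigl(\nabla\I_{\X\cup\L_s,\,m}|_{\x}\bigr)^\perp .
\end{equation}
The result is an \emph{ascending filtration} $\L_0\subset\L_1\subset\cdots\subset\S_i$. We will see that it cannot stop before it contains every irreducible subvariety of the hull that passes through $\x$.

\begin{eg}\label{eg:ascend}
In Example \ref{eg:conics} take $m=2$ and $\x=(1,1,1,0)$. The gradients of $q$ and $x_3x_4$ at $\x$ are $(1,1,-2,0)$ and $(0,0,0,1)$. Hence $\L_1$ is spanned by $\x$ and $(1,-1,0,0)$. Since $q$ does not vanish at the latter point, $\I_{\X\cup\L_1,2}$ is spanned by $x_3x_4$. Thus $\L_2=\L_3=\S_1$.

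Now add the singular point $(1,0,0,0)$ to the data. It lies on both conics, and its filtration ends at $\R^4$.
\end{eg}

Running \eqref{eq:asc} at every data point thus gives a list of candidates, some of which may be too small or too large. Three things remain to be shown: that the list contains every $\S_i$, that it can be computed without writing down $M_m(D)$ coefficients, and that the wrong candidates can be recognized.

\section{Ascending Algebraic Subspace Clustering - Theory}\label{sec:theory}

\subsection{Data in spanning position in a subspace arrangement}

\begin{definition}[Spanning position]\label{dfn:span}
A \emph{witness} for $\S_i$ in degree $m$ is a nonsingular point $\x\in\X\cap\S_i$ that lies on an irreducible variety $\Y\subset\Z_m(\X)$ with $\Span(\Y)=\S_i$. The data are in \emph{spanning position} in $\A$ in degree $m$ if $m\ge n$ and every $\S_i$ has a witness in degree $m$.
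\end{definition}

Nothing is assumed about the dimension or smoothness of $\Y$, or about the other data points. Spanning position is preserved when points of $\A$ are added. To compare it with general position we use an elementary fact.

\begin{lemma}\label{lem:product}
Let $\B$ be a union of $r\ge0$ subspaces, and let $\z\notin\B$ be a nonzero point of $\R^D$. For every $k\ge r$ there is $g\in\I_{\B,k}$ with $g(\z)=1$.
\end{lemma}
\begin{proof}
For each subspace choose a linear form that vanishes on it and equals $1$ at $\z$. Multiply these forms together with $k-r$ further linear forms equal to $1$ at $\z$.
\end{proof}

\begin{proposition}\label{prp:weaker}
Data in general position in degree $m$ are in spanning position in degree $m$.
\end{proposition}
\begin{proof}
Every form in $\I_{\X,m}$ vanishes on $\S_i$, hence on the irreducible variety $(\S_i)_\C$. So every nonsingular point of $\X\cap\S_i$ is a witness. If there were no such point, $\X$ would lie in the union of the other subspaces. Lemma \ref{lem:product}, applied at a nonsingular point of $\S_i$, would then give a form in $\I_{\X,m}$ that does not vanish on $\A$.
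\end{proof}

\begin{eg}
Let $\gamma:\R\to\S_i$ be a polynomial curve of degree at most $e$ whose image spans $\S_i$. Suppose that $\X$ contains $\gamma(t)$ for $em+1$ values of $t$. Then $p\circ\gamma$ is identically zero for each $p\in\I_{\X,m}$. So the hull contains the Zariski closure of $\gamma(\C)$, which is irreducible, and each nonsingular data point on the curve is a witness. In particular, the data of Example \ref{eg:conics} are in spanning position in degree $2$, and the converse of Proposition \ref{prp:weaker} is false.
\end{eg}

\subsection{Constructing a single filtration}
Fix $m\ge1$ and $\x\in\X$, and define $\L_s$ by \eqref{eq:asc}. If a form vanishes on a subspace through $\x$, its gradient at $\x$ is orthogonal to that subspace. Hence $\L_s\subset\L_{s+1}$, and the filtration becomes constant after fewer than $D$ steps. Denote its last term by $\L(\x)$.

We first bound $\L(\x)$ from above. The argument is the usual one in ASC, and it uses only the following property of the degree.

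\begin{definition}[Separating degree]
A degree $m\ge1$ \emph{separates} $\A$ if, for every $i$ and every nonsingular $\z\in\S_i$, some form of degree $m-1$ vanishes on $\bigcup_{j\ne i}\S_j$ but not at $\z$.
\end{definition}

By Lemma \ref{lem:product}, every $m\ge n$ separates $\A$. If $m$ separates $\A$, so does $m+1$: multiply by a linear form that is nonzero at $\z$.

\begin{lemma}\label{lem:upper}
If $m$ separates $\A$ and $\x\in\S_i$ is nonsingular, then $\L(\x)\subset\S_i$.
\end{lemma}
\begin{proof}
Let $g$ be a form of degree $m-1$ that vanishes on the other subspaces, with $g(\x)=1$. For $\bb\in\S_i^\perp$, the form $p=(\bb^\top x)\,g$ vanishes on $\A$ and has $\nabla p|_{\x}=\bb$. If $\L_s\subset\S_i$, then $p\in\I_{\X\cup\L_s,m}$, so $\bb\perp\L_{s+1}$. This holds for all such $\bb$, so $\L_{s+1}\subset\S_i$. Since $\L_0\subset\S_i$, the claim follows by induction.
\end{proof}

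The lower bound is the key step. It rests on the determinant trick familiar from the proof of Nakayama's lemma.

\begin{lemma}\label{lem:lower}
If $\Y\subset\Z_m(\X)$ is an irreducible variety containing $\x$, then $\Span(\Y)\subset\L(\x)$.
\end{lemma}
\begin{proof}
Write $\L=\L(\x)$. We may assume $\L\ne\R^D$. Let $\bb_1,\dots,\bb_r$ be a basis of $\L^\perp$ and put $\ell_a=\bb_a^\top x$. Since the filtration has stopped,
\[
\nabla\I_{\X\cup\L,m}|_{\x}=\L^\perp .
\]
Choose $p_a\in\I_{\X\cup\L,m}$ with $\nabla p_a|_{\x}=\bb_a$. Because $p_a$ vanishes on $\L$, we can write $p_a=\sum_{b}g_{ab}\ell_b$ with polynomials $g_{ab}$. All $\ell_b$ vanish at $\x$, so differentiating gives $\bb_a=\sum_b g_{ab}(\x)\bb_b$. Thus the matrix $G=(g_{ab})$ is the identity at $\x$.

The $p_a$ belong to $\I_{\X,m}$, so they vanish on $\Y$. Hence
\[
G(\y)\,(\ell_1(\y),\dots,\ell_r(\y))^\top=0\qquad\text{for all }\y\in\Y,
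\]
and $\Y\subset\L_\C\cup\{\det G=0\}$. Being irreducible, $\Y$ lies in one of these two closed sets. It does not lie in the second, because $\x\in\Y$ and $\det G(\x)=1$.
\end{proof}

\subsection{Computing a step of the filtration}

\begin{lemma}\label{lem:gram}
Given $\X$, $\x$, $m$ and a basis of $\L_s$, a basis of $\L_{s+1}$ can be computed in a number of operations polynomial in $N$, $D$ and $m$.
\end{lemma}
\begin{proof}
Represent $p\in\R[x]_m$ by the symmetric tensor $T_p$ with $p(\y)=\langle T_p,\y^{\otimes m}\rangle$. Then $\vv^\top\nabla p|_{\x}=\langle T_p,\tau(\vv)\rangle$, where
\[
\tau(\vv)=\sum_{a=1}^m \x^{\otimes(a-1)}\otimes\vv\otimes\x^{\otimes(m-a)} .
\]
Let $U=\Span\{\y^{\otimes m}:\y\in\L_s\}$. By duality, $\vv\in\L_{s+1}$ if and only if
\[
\tau(\vv)\in U+\Span(\x_1^{\otimes m},\dots,\x_N^{\otimes m}).
\]
If $P$ is the orthogonal projector onto $\L_s$, then $P^{\otimes m}$ projects the symmetric tensors orthogonally onto $U$. As $\L_s\subset\L_{s+1}$, it suffices to treat $\vv\in\L_s^\perp$. For these $P^{\otimes m}\tau(\vv)=0$, so the condition says that $\tau(\vv)$ is a linear combination of the tensors $u_j=\x_j^{\otimes m}-(P\x_j)^{\otimes m}$. For $\vv,\vv'\in\L_s^\perp$ we have
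\begin{align*}
\langle u_j,u_k\rangle&=(\x_j^\top\x_k)^m-(\x_j^\top P\x_k)^m,\\
\langle u_j,\tau(\vv)\rangle&=m\,(\x_j^\top\x)^{m-1}\,\x_j^\top\vv,\\
\langle\tau(\vv),\tau(\vv')\rangle&=m\,(\x^\top\x)^{m-1}\,\vv^\top\vv' .
\end{align*}
Take a basis $\vv_1,\dots,\vv_r$ of $\L_s^\perp$. These formulas give the Gram matrix of $u_1,\dots,u_N$, $\tau(\vv_1),\dots,\tau(\vv_r)$, which has order at most $N+D$. Its null vectors are the linear relations among these tensors. Their last $r$ entries are the coordinates of the vectors of $\L_{s+1}\cap\L_s^\perp$.
\end{proof}

\begin{algorithm}[ht]
\caption{Ascending filtration}\label{alg:ascend}
\begin{algorithmic}[1]
\Procedure{Ascend}{$\X,\x,m$}
\State $\L\gets\Span(\x)$;
\Repeat
\State $\L\gets(\nabla\I_{\X\cup\L,m}|_{\x})^\perp$, computed as in Lemma \ref{lem:gram};
\Until{$\dim\L$ does not increase}
\State \Return $\L$;
\EndProcedure
\end{algorithmic}
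\end{algorithm}

Lemmas \ref{lem:upper}, \ref{lem:lower} and \ref{lem:gram} together give the following.

\begin{theorem}[Correctness of Algorithm \ref{alg:ascend}]\label{thm:ascend}
If $m$ separates $\A$ and $\x$ is a witness for $\S_i$ in degree $m$, then Algorithm \ref{alg:ascend} returns $\S_i$. On every input it uses a number of operations polynomial in $N$, $D$ and $m$.
\end{theorem}

\subsection{Discarding false candidates}
Let $\mathfrak L=\{\L(\x):\x\in\X\}$. A singular reference point can contribute a candidate that is not contained in $\A$, as in Example \ref{eg:ascend}. We remove such candidates by the following test.

Fix $\L\in\mathfrak L$. For each $\L'\in\mathfrak L$ with $\L\not\subset\L'$, choose a linear form that vanishes on $\L'$ but not on $\L$. Let $F$ be the set of chosen forms. Put $\J_m=\I_{\X,m}$ and
\begin{equation}\label{eq:colon}
\J_{k-1}=\I_{\X,k-1}+\sum_{\ell\in F}\{p\in\R[x]_{k-1}:\ \ell p\in\J_k\},\qquad k=m,\dots,1 .
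\end{equation}
We say that $\L$ \emph{passes} if $\J_0=0$.

\begin{lemma}\label{lem:test}
Let $\X$ be in spanning position in degree $m$. Then every $\S_i$ belongs to $\mathfrak L$ and passes, and every candidate that passes is contained in some $\S_i$. The test takes a number of operations polynomial in $N$, $D$ and $m$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:ascend} gives $\S_i\in\mathfrak L$. Consider the test for $\L=\S_i$, and let $\Y$ be as in Definition \ref{dfn:span}. A linear form $\ell$ that does not vanish on $\S_i$ does not vanish on $\Y$. Since $\Y$ is irreducible, if $\ell p$ vanishes on $\Y$ then so does $p$. For $p\in\I_{\X,k}$ with $k\le m$ we have $\ell^{m-k}p\in\I_{\X,m}$, so $p$ vanishes on $\Y$. Downward induction in \eqref{eq:colon} now shows that all forms in every $\J_k$ vanish on $\Y$. Hence $\J_0=0$.

Next let $\L\in\mathfrak L$ be contained in no $\S_i$. Then $F$ contains, for each $i$, a form $\ell_i$ that vanishes on $\S_i$. Since $n\le m$, we have $\ell_1\cdots\ell_n\in\I_{\X,n}\subset\J_n$. By \eqref{eq:colon}, $\ell_1\cdots\ell_k\in\J_k$ for $k=n,n-1,\dots,0$. So $1\in\J_0$, and $\L$ does not pass.

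For the cost, let $\ev(p)=(p(\x_1),\dots,p(\x_N))$, and let $*$ be the componentwise product on $\R^N$. The spaces $C_k=\ev(\R[x]_k)$ can be computed in turn, since $C_k$ is spanned by the products of a basis of $C_{k-1}$ with a basis of $C_1$. Each $\J_k$ contains $\I_{\X,k}$, the kernel of $\ev$ in degree $k$. Hence $\ev(\J_m)=0$ and
\[
\ev(\J_{k-1})=\sum_{\ell\in F}\{u\in C_{k-1}:\ \ev(\ell)*u\in\ev(\J_k)\}.
\]
This amounts to at most $mN$ linear systems in $\R^N$. Finally, $\J_0=0$ exactly when $\ev(\J_0)=0$.
\end{proof}

\subsection{The AASC algorithm}
Combining the filtrations with the test gives Algorithm \ref{alg:AASC} and our main theorem.

\begin{algorithm}[ht]
\caption{Ascending Algebraic Subspace Clustering (AASC)}\label{alg:AASC}
\begin{algorithmic}[1]
\Procedure{AASC}{$\X,m$}
\State $\mathfrak L\gets\{\textsc{Ascend}(\X,\x,m):\x\in\X\}$;
\State $\mathfrak P\gets$ the members of $\mathfrak L$ that pass the test \eqref{eq:colon};
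\State \Return the members of $\mathfrak P$ that are maximal under inclusion;
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm \ref{alg:AASC}]\label{thm:main}
Let $\A=\S_1\cup\dots\cup\S_n$ be any subspace arrangement in $\R^D$, and let $\X$ consist of $N$ points in spanning position in $\A$ in degree $m$. Given $\X$ and $m$, Algorithm \ref{alg:AASC} returns exactly $\S_1,\dots,\S_n$. It is deterministic and uses a number of operations polynomial in $N$, $D$ and $m$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:test}, $\mathfrak P$ contains every $\S_i$, and each member of $\mathfrak P$ lies in some $\S_i$. There are no inclusions among the $\S_i$, so they are the maximal members. The algorithm performs $N$ filtrations and at most $N$ tests.
\end{proof}

By Proposition \ref{prp:weaker}, Theorem \ref{thm:main} covers every instance covered by Theorem \ref{thm:TV}.

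\section{Distribution-Free Algebraic Subspace Clustering}\label{sec:random}

\subsection{Random data are in spanning position}

\begin{definition}[Nondegenerate distribution]
A probability distribution on $\S\setminus\{0\}$ is \emph{$\delta$-nondegenerate} in $\S$ if it gives probability at most $\delta$ to each proper subspace of $\S$. It is \emph{nondegenerate} if this holds with $\delta=0$.
\end{definition}

A distribution is nondegenerate exactly when $\dim\S$ independent samples from it are almost surely linearly independent. It may be carried by a curve, by a fractal, or by countably many varieties.

Say that $\y\in\S\cap\Z_m(\E)$ is \emph{exceptional} for $(\S,\E,m)$ if no irreducible component $\Y$ of $\S_\C\cap\Z_m(\E)$ through $\y$ has $\Span(\Y)=\S$.\footnote{Equivalently, some Euclidean neighborhood of $\y$ in $\S_\C\cap\Z_m(\E)$ is covered by the complexifications of $m^{\dim\S}$ hyperplanes of $\S$. For finite $\E$ this condition is semialgebraic in $\y$ and the points of $\E$, so the events used below are measurable.}

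\begin{lemma}\label{lem:exceptional}
Fix $\E\subset\R^D$ and $m\ge1$. A random point that is $\delta$-nondegenerate in $\S$ is exceptional for $(\S,\E,m)$ with probability at most $m^{\dim\S}\delta$.
\end{lemma}
\begin{proof}
By Proposition \ref{prp:bezout}, $\S_\C\cap\Z_m(\E)$ has at most $m^{\dim\S}$ irreducible components. An exceptional point lies in the span of one of them, and that span is a proper subspace of $\S$.
\end{proof}

Call a term $\y$ of a sequence \emph{redundant} in degree $m$ if it lies in the degree-$m$ hull of its predecessors, that is, if $\nu_m(\y)$ is a linear combination of their images. Lemma \ref{lem:exceptional} makes a redundant point a witness with high probability, and redundant points exist by a dimension count.

\begin{theorem}\label{thm:random}
Let $m\ge n$, and fix nonempty sets $\E_i\subset\S_i\setminus\{0\}$. Suppose that for each $i$ the data contain a random sequence of $h_m(\E_i)$ points of $\E_i$, each of which is $\delta$-nondegenerate in $\S_i$ conditionally on its predecessors in that sequence. The remaining data are arbitrary points of $\A$ and may depend on these sequences. Then, with probability at least
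\[
1-2\delta\sum_{i=1}^n m^{d_i}h_m(\E_i),
\]
the data are in spanning position in degree $m$, and Algorithm \ref{alg:AASC} returns $\S_1,\dots,\S_n$. In particular, $M_m(d_i)$ independent nondegenerate points on each $\S_i$ suffice almost surely.
\end{theorem}
\begin{proof}
Fix $i$, put $h=h_m(\E_i)$, and let $\y_1,\dots,\y_h$ be the sequence. Exclude the following events: some $\y_j$ is singular; $\y_1$ is exceptional for $(\S_i,\E_i,m)$; some $\y_j$ with $j\ge2$ is exceptional for $(\S_i,\{\y_1,\dots,\y_{j-1}\},m)$. Each other subspace meets $\S_i$ in a proper subspace. So, by Lemma \ref{lem:exceptional} applied conditionally, the excluded events have total probability at most $h(n-1+m^{d_i})\delta\le2hm^{d_i}\delta$.

Suppose that none of them occurs. If some $\y_j$ is redundant, it lies on an irreducible variety with span $\S_i$ inside $\Z_m(\{\y_1,\dots,\y_{j-1}\})\subset\Z_m(\X)$, so it is a witness. Otherwise the vectors $\nu_m(\y_j)$ are linearly independent and form a basis of $\Span\nu_m(\E_i)$. Then $\Z_m(\E_i)\subset\Z_m(\X)$, and $\y_1$ is a witness. A union bound over $i$ and Theorem \ref{thm:main} finish the proof.
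\end{proof}

The algorithm is not told the sets $\E_i$. The case $\delta>0$ covers discrete distributions.

\subsection{Unknown number of subspaces}
A redundant point can be recognized from the Gram matrix $((\x_j^\top\x_k)^m)_{j,k}$. This suggests letting the data choose the degree, as in Algorithm \ref{alg:free}. There $N$ is the initial number of points, and the remaining points keep their order.

\begin{algorithm}[ht]
\caption{AASC without a bound on the number of subspaces}\label{alg:free}
\begin{algorithmic}[1]
\Procedure{AdaptiveAASC}{$\X$}
\State $\mathfrak L\gets\emptyset$;
\While{$\X\ne\emptyset$}
\State find the largest $m\in[N]$ in which $\X$ has a redundant point $\x$ (fail if none);
\State $\L\gets\textsc{Ascend}(\X,\x,m)$;
\State $\mathfrak L\gets\mathfrak L\cup\{\L\}$; delete from $\X$ the points in $\L$;
\EndWhile
\State \Return $\mathfrak L$;
\EndProcedure
\end{algorithmic}
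\end{algorithm}

A \emph{nondegenerate sample} of $\A$ is a random sequence $\x_1,\dots,\x_N$ with fixed, hidden labels $i(j)\in[n]$, such that $\x_j$ is nondegenerate in $\S_{i(j)}$ conditionally on $\x_1,\dots,\x_{j-1}$. Let $N_i$ be the number of points with label $i$. Let $\E_i\subset\S_i$ be any fixed set that almost surely contains them, and put $\E_T=\bigcup_{i\in T}\E_i$.

\begin{theorem}[Correctness of Algorithm \ref{alg:free}]\label{thm:free}
Let $\X$ be a nondegenerate sample of an arbitrary arrangement $\A$. Suppose that for every nonempty $T\subset[n]$ there is a degree $k\le n$ that separates $\A_T$ and satisfies
\begin{equation}\label{eq:count}
\sum_{i\in T}N_i>h_k(\E_T).
\end{equation}
Then Algorithm \ref{alg:free}, given only $\X$, almost surely returns $\S_1,\dots,\S_n$. It uses a number of operations polynomial in $N$ and $D$.
\end{theorem}
\begin{proof}
Let $\X_T$ be the subsequence of points with labels in $T$. Almost surely all points are nonsingular. By Lemma \ref{lem:exceptional}, almost surely no $\x_j$ is exceptional for any of the finitely many triples
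\[
\bigl(\S_{i(j)},\ \{\x_a:a<j,\ i(a)\in T\},\ m\bigr),\qquad T\subset[n],\quad m\in[N].
\]
Assume these events. Applied to singletons, \eqref{eq:count} gives $N_i\ge1$, so $n\le N$.

Suppose that an iteration starts with the data $\X_T$, $T\ne\emptyset$, as the first one does. By \eqref{eq:count}, $\X_T$ has a redundant point in degree $k$. The algorithm therefore chooses some $m\ge k$, and $m$ separates $\A_T$. The chosen point $\x_j$ is redundant, nonsingular and not exceptional. So it is a witness for $\S_{i(j)}$ with respect to $\X_T$ and $\A_T$. By Theorem \ref{thm:ascend}, $\L=\S_{i(j)}$. Since all points are nonsingular, the deletion leaves $\X_{T\setminus\{i(j)\}}$. Induction proves correctness. The bound on the cost follows from Theorem \ref{thm:ascend}, because $m\le N$.
\end{proof}

\begin{corollary}\label{cor:counts}
Algorithm \ref{alg:free} almost surely succeeds on a nondegenerate sample in each of the following cases.
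\begin{enumerate}
\item[(i)] $N_i>h_n(\E_i)$ for all $i$. This holds if $N_i>M_n(d_i)$.
\item[(ii)] $N_i>|\X'\cap\S_i|$ for all $i$, where $\X'$ is some set in general position in $\A$ in some degree $m\ge n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $k=n$ and use the subadditivity of $h_n$. For (ii), take $k=|T|$. Suppose that $p\in\I_{\X'\cap\A_T,k}$ does not vanish on $\A_T$. Nonsingular points of $\A$ are dense in each $\S_i$, so $p(\z)\ne0$ at one such point $\z\in\A_T$. Lemma \ref{lem:product} gives a form $g$ of degree $m-k$ that vanishes on $\A_{[n]\setminus T}$, with $g(\z)=1$. Then $pg\in\I_{\X',m}$ does not vanish at $\z$, contrary to general position. Hence $\I_{\X'\cap\A_T,k}=\I_{\A_T,k}$, and
\[
h_k(\E_T)\le h_k(\A_T)=h_k(\X'\cap\A_T)\le\sum_{i\in T}|\X'\cap\S_i|<\sum_{i\in T}N_i .\qedhere
\]
\end{proof}

\begin{remark}
Nonlinear structure in the data now lowers the sample size. If $\E_i$ lies in the image of a polynomial map of degree at most $e$ in $r$ variables, then $h_n(\E_i)\le\binom{en+r}{r}$. For fixed $r$, the number of points needed and the resulting number of operations are polynomial in $n$, $e$ and $D$ together, for every arrangement.
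\end{remark}

\subsection{Generic arrangements}
Most arrangements are separated by degrees far below $n$. Counting dimensions produces a form of low degree that vanishes on all subspaces but one. This is not enough for us, because the distribution on the remaining subspace could be carried by the common zeros of all such forms. We need a form that is nonzero at any prescribed point. The idea is that a single point can be in a special position with respect to only a few of the subspaces.

Below, ``almost every'' refers to the product of the invariant measures on the real Grassmannians.

\begin{proposition}\label{prp:generic}
Let $d_1,\dots,d_n\le d\le w<D$. Let $k\ge1$ be such that any $n$ subspaces of $\C^D$ of dimension $w$ lie in the zero set of a nonzero complex form of degree $k$; this holds if $nM_k(w)<M_k(D)$. Then for almost every arrangement $\A$ with dimensions $d_1,\dots,d_n$, and for \emph{every} $\z\in\R^D\setminus\A$, some form of degree
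\[
k+\Bigl\lfloor\frac{D-1}{w-d+1}\Bigr\rfloor
\]
vanishes on $\A$ but not at $\z$.
\end{proposition}
\begin{proof}
Vanishing on a subspace of dimension $w$ imposes $M_k(w)$ linear conditions, which explains the sufficient condition on $k$. We use generic points as recalled in Appendix \ref{app}. Regard $\S_j$ as a point of the complex Grassmannian $\Gr(d_j,D)$, of dimension $g_j$, and $\z$ as a point of $\mathbb P^{D-1}$. Almost every tuple $(\S_1,\dots,\S_n)$ is generic over $\Q$, since the other tuples lie in countably many proper subvarieties. Fix a generic tuple, and then fix $\z$.

\emph{Step 1: enlarging the subspaces.} The complex subspaces of dimension $w$ that contain $\S_j$ form a Grassmannian, of dimension $f_j$ say. For $j=1,\dots,n$ in turn, choose a point $\W_j$ of it that is generic over $\Q(\z,\S_1,\dots,\S_n,\W_1,\dots,\W_{j-1})$. For $0\le j\le n$, let $K_j$ be the algebraic closure in $\C$ of $\Q(\z,\S_1,\W_1,\dots,\S_j,\W_j)$. Let $V_j$ be the smallest closed subvariety of $\Gr(d_j,D)$ that is defined over $K_{j-1}$ and contains $\S_j$. It is irreducible; let $t_j$ be its codimension. The point $\W_j$ is also generic over $K_{j-1}(\S_j)$ among the subspaces containing $\S_j$, so
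\begin{equation}\label{eq:trdeg}
\trdeg(K_j/K_{j-1})=g_j-t_j+f_j .
\end{equation}
Our choices give the lower bound, and \eqref{eq:trdeg} gives the upper bound, in
\[
\sum_j(g_j+f_j)\ \le\ \trdeg(K_n/\Q)\ \le\ D-1+\sum_j(g_j-t_j+f_j).
\]
Thus $\sum_jt_j\le D-1$. Call $j$ \emph{good} if $t_j\le w-d$. At most $\lfloor(D-1)/(w-d+1)\rfloor$ indices are not good.

\emph{Step 2: the good enlargements are generic with respect to $\z$.} The variety
\[
\{(\S,\W)\in V_j\times\Gr(w,D):\ \S\subset\W\}
\]
is a Grassmann bundle over $V_j$. It is therefore irreducible of dimension $g_j-t_j+f_j$, and by \eqref{eq:trdeg} its point $(\S_j,\W_j)$ is generic over $K_{j-1}$. If $j$ is good, the projection of this variety to $\Gr(w,D)$ is surjective, by Lemma \ref{lem:schubert}. So $\W_j$ is a generic point of all of $\Gr(w,D)$ over $K_{j-1}$. Adding transcendence degrees, we see that $(\W_j)_{j\text{ good}}$ is generic over $K_0$ in the corresponding product $\Gamma$ of copies of $\Gr(w,D)$.

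\emph{Step 3: constructing the form.} Let $\Omega\subset\Gamma$ be the set of tuples on which some complex form of degree $k$ vanishes without vanishing at $\z$. This set is constructible and defined over $K_0$. It is also dense. Indeed, take any tuple in $\Gamma$ and a nonzero form $p$ of degree $k$ that vanishes on it. Its translate by $A\in\mathrm{GL}_D(\C)$ lies in $\Omega$ whenever $p(A^{-1}\z)\ne0$, and such matrices come arbitrarily close to the identity. Hence $\Omega$ contains the generic tuple of Step 2.

We obtain a complex form of degree $k$ that vanishes on $\S_j$ for all good $j$, but not at $\z$. These subspaces and $\z$ are real, so the real or the imaginary part of the form has the same property. Multiply it by the form that Lemma \ref{lem:product} provides for the remaining subspaces.
\end{proof}

\begin{remark}
Suppose that all $d_i$ equal $d$, and let $\alpha$ be the least degree of a nonzero form vanishing on a generic arrangement. Lying in the zero set of a nonzero form of degree $\alpha$ is a closed condition defined over $\Q$, so we may take $w=d$ and $k=\alpha$. Thus a generic arrangement is cut out in $\R^D$ by forms of degree $\alpha+D-1$. This is within an additive $D-1$ of the best possible degree.
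\end{remark}

\begin{theorem}\label{thm:generic}
Let $n\ge2$, $c\ge1$ and $d_1,\dots,d_n\le D-c$. Put $m_0=\lceil Dn^{1/c}\rceil$. If $n\le e^{c/2}$, one may instead put $m_0=\lfloor(4\ln n+2)D/c\rfloor+2$. For almost every arrangement $\A$ with these dimensions, Algorithm \ref{alg:free} almost surely succeeds on every nondegenerate sample of $\A$ with
\[
N_i>M_{m_0}(d_i)\qquad\text{for all }i .
\]
The distribution of the sample may depend on the whole arrangement. In particular, $n^{O((D/c)\log D)}$ points per subspace, and as many operations, suffice.
\end{theorem}
\begin{proof}
Let $d=D-c$. For $k\ge1$ and $d\le w<D$,
\[
\frac{M_k(D)}{M_k(w)}=\prod_{a=w}^{D-1}\Bigl(1+\frac ka\Bigr)>\Bigl(1+\frac kD\Bigr)^{D-w}.
\]
So Proposition \ref{prp:generic} applies with $k=\lceil D(n^{1/(D-w)}-1)\rceil$, to the arrangement and to each of its subarrangements. For almost every $\A$, the degree
\[
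m=k+\Bigl\lfloor\frac{D-1}{w-d+1}\Bigr\rfloor+1
\]
therefore separates every $\A_T$. The choice $w=d$ gives $m=\lceil Dn^{1/c}\rceil$. If $n\le e^{c/2}$, take $w=d+\lfloor c/2\rfloor$. Then $D-w\ge c/2$ and $w-d+1>c/2$. Since $e^u-1\le2u$ on $[0,1]$, we get $k\le4(D/c)\ln n+1$, and so $m\le(4\ln n+2)D/c+2$.

In both cases $k_0=\min\{m_0,n\}$ separates every $\A_T$. Also $h_{k_0}(\E_T)\le\sum_{i\in T}M_{m_0}(d_i)<\sum_{i\in T}N_i$, so Theorem \ref{thm:free} applies.

For the last claim, if $n\le e^{c/2}$ use the second value of $m_0$ and $M_{m_0}(d_i)\le D^{m_0}$. Otherwise use the first value, the bound $M_{m_0}(d_i)\le(m_0+1)^D\le(3Dn^{1/c})^D$, and $D<2(D/c)\ln n$.
\end{proof}

\subsection{Unions of algebraic varieties}
Polynomial features turn varieties into subspaces. They also create quadratic relations among the data, which rules out Theorem \ref{thm:TV} but does not affect our results. Let $\phi(\y)$ be the vector of all monomials of degree at most $e$ at $\y\in\R^r$.

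\begin{corollary}\label{cor:varieties}
Let $V_1,\dots,V_n\subset\R^r$ be irreducible real varieties, each defined by equations of degree at most $e$, and none contained in another. Draw independently more than $\binom{r+ne}{r}$ points from each $V_i$, according to a distribution that gives probability zero to its proper subvarieties. Applied to the images of the points under $\phi$, Algorithm \ref{alg:free} almost surely finds $n$, the clusters, and all equations of degree at most $e$ of each $V_i$. For fixed $n$ and $e$, the required numbers of points and operations are polynomial in $r$.
\end{corollary}
\begin{proof}
Put $\E_i=\phi(V_i)$ and $\S_i=\Span(\E_i)$. Then $\S_i^\perp$ consists of the coefficient vectors of the polynomials of degree at most $e$ that vanish on $V_i$. These polynomials define $V_i$, so there are no inclusions among the $\S_i$. The preimage in $V_i$ of a proper subspace of $\S_i$ is a proper subvariety, so the sample is nondegenerate. A form of degree $n$ composed with $\phi$ has degree at most $ne$, whence $h_n(\E_i)\le\binom{r+ne}{r}$. Apply Corollary \ref{cor:counts}(i).
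\end{proof}

\section{Conclusions and Future Research}
Algebraic subspace clustering does not need the data to determine the vanishing ideal of the arrangement. An ascending filtration recovers a subspace from any irreducible piece of the hull that spans it and passes through a nonsingular data point. Random data in linear general position provide such pieces at essentially the classical sample size, and at a much smaller one for generic arrangements of large codimension.

The results are for exact data and count arithmetic operations; we have not analyzed noise or bit complexity. For unrestricted arrangements and distributions, our bound on the number of points is still of order $D^n$ for fixed $n$. Finally, spanning position is not implied by linear general position of a fixed finite set, whose hull may consist of finitely many lines. Whether such sets can be clustered efficiently when the subspaces intersect is a natural next question.

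\appendix
\section{Notions From Algebraic Geometry}\label{app}

\begin{proposition}[B\'ezout inequality; see {\cite[Proposition 2.3]{HS}}]\label{prp:bezout}
The common zero set in $\C^d$ of any family of polynomials of degree at most $m$, where $m\ge1$, has at most $m^d$ irreducible components.
\end{proposition}

For the almost sure statements of this paper, only the finiteness of the number of components is needed.

\paragraph{Generic points.}
Let $K\subset\C$ be a countable field. For a point $z$ of a projective space, $K(z)$ is the field generated over $K$ by the ratios of its coordinates. For a subspace we use its Pl\"ucker coordinates. Let $V$ be an irreducible complex variety defined over $K$. A point $z\in V$ is \emph{generic over $K$} if $\trdeg(K(z)/K)=\dim V$. Equivalently, it lies in no proper closed subvariety of $V$ defined over the algebraic closure of $K$. Generic points exist, and they belong to every dense constructible subset of $V$ defined over $K$. A surjective morphism defined over $K$ sends generic points to generic points. If $K$ is algebraically closed, the smallest closed variety over $K$ containing a given point is irreducible, and the point is generic in it.

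\paragraph{Schubert classes.}
We use the following facts \cite[Chapters 1 and 4]{EH}. The Chow ring of $\Gr(d,D)$ has a basis of classes $\sigma_\lambda$, indexed by the sequences $D-d\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. The class of an irreducible closed subvariety of codimension $t$ is a nonzero combination of the $\sigma_\lambda$ with $\sum_a\lambda_a=t$. The subspaces contained in a fixed subspace of dimension $w\ge d$ form a subvariety of class $\sigma_{(1,\dots,1)}^{D-w}$. By Pieri's rule, $\sigma_\lambda\,\sigma_{(1,\dots,1)}=\sigma_{\lambda+(1,\dots,1)}$ if $\lambda_1<D-d$. Finally, the classes of disjoint closed subvarieties have product zero.

\begin{lemma}\label{lem:schubert}
Let $V\subset\Gr(d,D)$ be an irreducible closed subvariety of codimension $t$, and let $d+t\le w\le D$. Then every subspace $\W\subset\C^D$ of dimension $w$ contains a member of $V$.
\end{lemma}
\begin{proof}
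Write $[V]=\sum_\lambda a_\lambda\sigma_\lambda$. Every $\lambda$ that occurs has $\lambda_1\le t$, so $\lambda_1+D-w\le D-d$. Hence
\[
[V]\cdot\sigma_{(1,\dots,1)}^{D-w}=\sum_\lambda a_\lambda\,\sigma_{\lambda+(D-w,\dots,D-w)}\ne0 ,
\]
and $V$ meets the variety of subspaces contained in $\W$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCPV} A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, \emph{Smoothed analysis in unsupervised learning via decoupling}, FOCS 2019; arXiv:1811.12361.

\bibitem{BEGSSV} A. Bhaskara, E. Evert, A. Guo, T. Sinha, V. Srinivas and A. Vijayaraghavan, \emph{New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries}, arXiv:2405.01517.

\bibitem{CGKMS} P. Chandra, A. Garg, N. Kayal, K. Mittal and T. Sinha, \emph{Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning}, ITCS 2024; arXiv:2311.07284.

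\bibitem{CT} A. Conca and M. C. Tsakiris, \emph{On the Castelnuovo--Mumford regularity of subspace arrangements}, J. Eur. Math. Soc. (2026), doi:10.4171/JEMS/1806.

\bibitem{CMP} A. Couvreur, I. M\'arquez-Corbella and R. Pellikaan, \emph{Cryptanalysis of McEliece cryptosystem based on algebraic geometry codes and their subcodes}, arXiv:1401.6025.

\bibitem{DK} I. Diakonikolas and D. M. Kane, \emph{Small covers for near-zero sets of polynomials and learning latent variable models}, FOCS 2020.

\bibitem{EH} D. Eisenbud and J. Harris, \emph{3264 and All That}, Cambridge University Press, 2016.

\bibitem{EV} E. Elhamifar and R. Vidal, \emph{Sparse subspace clustering: algorithm, theory, and applications}, IEEE Trans. Pattern Anal. Mach. Intell., 35 (2013).

\bibitem{HM} M. Hardt and A. Moitra, \emph{Algorithms and hardness for robust subspace recovery}, COLT 2013; arXiv:1211.1041.

\bibitem{HS} J. Heintz and C.-P. Schnorr, \emph{Testing polynomials which are easy to compute}, STOC 1980.

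\bibitem{HHT} X. Hong, Y.-S. Huang and M. C. Tsakiris, \emph{Order-tight bounds for the Castelnuovo--Mumford regularity of subspace arrangements}, arXiv:2612.24661.

\bibitem{Kiraly} F. J. Kir\'aly, P. von B\"unau, J. S. M\"uller, D. Blythe, F. Meinecke and K.-R. M\"uller, \emph{Regression for sets of polynomial equations}, arXiv:1110.4531.

\bibitem{MLR} \emph{Learning mixtures of linear regressions in polynomial time}, preprint, arXiv:2612.50967.

\bibitem{Lem} A. Lemoine, \emph{The tangent space attack}, arXiv:2505.10184.

\bibitem{MYDF} Y. Ma, A. Y. Yang, H. Derksen and R. Fossum, \emph{Estimation of subspace arrangements with applications in modeling and segmenting mixed data}, SIAM Review, 50 (2008).

\bibitem{Ran} H. Randriambololona, \emph{The quadratic hull of a code and the geometric view on multiplication algorithms}, arXiv:1912.06627.

\bibitem{TV} M. C. Tsakiris and R. Vidal, \emph{Filtrated algebraic subspace clustering}, SIAM J. Imaging Sci., 10 (2017); arXiv:1506.06289.

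\bibitem{VMS} R. Vidal, Y. Ma and S. Sastry, \emph{Generalized principal component analysis (GPCA)}, IEEE Trans. Pattern Anal. Mach. Intell., 27 (2005).

\bibitem{WWS} Y. Wang, Y.-X. Wang and A. Singh, \emph{Graph connectivity in noisy sparse subspace clustering}, AISTATS 2016; arXiv:1504.01046.

\bibitem{YFJYH} Y. Yang, J. Feng, N. Jojic, J. Yang and T. S. Huang, \emph{$\ell^0$-sparse subspace clustering}, ECCV 2016.

\bibitem{YCS} X. Yi, C. Caramanis and S. Sanghavi, \emph{Alternating minimization for mixed linear regression}, ICML 2014; arXiv:1310.3745.

\end{thebibliography}
\end{document}
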